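# ASYMPTOTIC BIAS OF IPA QUANTILE SENSITIVITY ESTIMATORS FOR MARKOV AND REGENERATIVE SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinitesimal perturbation analysis (IPA) estimator of a steady-state quantile sensitivity when the output and its derivative are functions of a Markov chain. Under summable β-mixing, uniform integrability and local regularity, we prove that it is asymptotically unbiased at every quantile level satisfying an aperiodicity condition. The excluded levels form a closed null set. Unbiasedness can fail on any prescribed compact null set, so the theorem of Jiang and Fu (2016) needs an additional hypothesis. Under polynomial mixing and further moment and smoothness conditions, we compute the bias to order $1/n$. We then obtain a central limit theorem for $k$ batches of size $m$ when $k=o(m^2)$, a range that is sharp when the bias coefficient stays away from zero. Parallel results hold for batches of regenerative cycles. The conditions are verified for the M/M/1 queue and the discrete Ornstein-Uhlenbeck process.

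*Keywords:* quantile; sensitivity analysis; concomitant; regenerative processes; β-mixing

2020 Mathematics Subject Classification: Primary 65C05; Secondary 62G30, 60F05

## 1. Introduction

Service guarantees and risk limits are often written in terms of quantiles. Tuning a system to meet them calls for the derivative of a quantile with respect to a design parameter. In steady-state simulation, this derivative must be estimated from dependent output.

The quantile itself is well understood in this setting. Sen [17] treats ϕ-mixing sequences, Iglehart [7] treats regenerative processes, and Lahiri and Sun [10] give a Berry-Esseen bound under polynomial mixing.

For the sensitivity, Hong [6] proposed differentiating the sample quantile along the sample path and averaging over batches. For independent and identically distributed (i.i.d.) data, he obtained a central limit theorem for $k=o(m^2)$ batches of size $m$; see also Jiang and Fu [8]. Conditional Monte Carlo (Fu, Hong and Hu [4]) and kernel estimators (Liu and Hong [12]) converge faster, at the price of model-specific conditioning or a bandwidth. Peng et al. [14] analyze them in a common framework.

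The IPA estimator is the concomitant of one order statistic (David and Galambos [3]). For dependent data, Chu, Huynh and Jacho-Chávez [2] study functionals of many concomitants. Chiang and Wu [1] compute the bias of panel quantile regression under serial dependence and find long-run variance and feedback terms analogous to ours. Their score sums over all ranks below a cutoff, whereas a single rank requires a local limit argument.

The closest work is Jiang and Fu [9]. They state that the estimator is asymptotically unbiased, under regularity and moment conditions, whenever the sample quantile is consistent. They also state central limit theorems for $k^{1/2}/m^\gamma\to0$, where $\gamma$ is an assumed convergence exponent of the sample quantile that is left undetermined. Their equation (6) equates the conditional mean of the selected derivative with that of a typical derivative at the same output value. This is valid for i.i.d. data. Under dependence, the rank of an observation carries further information about its derivative.

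**This paper determines the effect of that selection.** For functions of a Markov chain, under the assumptions stated below, the results are as follows.

- Asymptotic unbiasedness holds at every *aperiodic* level, and hence outside a closed null set (Theorems 1 and 3). The mixing rate needed is $\sum\beta(j)<\infty$, which is weaker than the condition $\sum\phi(j)^{1/2}<\infty$ in [9].
- Unbiasedness can fail on any compact null set of levels, although all the hypotheses of [9, Theorem 1] hold (Theorem 2).
- Under polynomial mixing or cycle moment conditions, the bias has an explicit expansion with remainder $o(1/n)$ (Theorems 5 and 6). It gives $\gamma=1$ in smooth models, and every exponent in $(1/2,1)$ occurs in rougher ones.

We do not treat mixing sequences that lack a mixing Markov representation.

Section 2 establishes unbiasedness and the basic properties of the batched estimator. Section 3 derives the bias for mixing and regenerative processes. Section 4 treats two examples, and Section 5 concludes.

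## 2. IPA quantile sensitivity estimation

We begin with stationary processes, pass to other initial laws, and then introduce batching. The letters $C$ and $c$ denote positive constants that may change between lines. The notation $\tilde O$ hides powers of $\log n$.

### 2.1. Stationary processes

Let $\{\Phi_t,t\in\mathbb Z\}$ be a stationary Markov chain on a standard Borel space. At the parameter value $\theta$ of interest, the output $X_t$ and its derivative $D_t=dX_t/d\theta$ are fixed measurable functions of $\Phi_t$. Let $F(x)=F(x;\theta)$ be the distribution function of $X_0$, with $\alpha$-quantile $q_\alpha$ and sensitivity $q'_\alpha=dq_\alpha/d\theta$.

Let $\beta(j)$ be the total variation distance between the joint law of $(\Phi_t)_{t\le0}$ and $(\Phi_t)_{t\ge j}$ and the product of their laws.

**A1.** For $x$ in an open interval $J\ni q_\alpha$, $F$ is continuously differentiable in both arguments, $\partial_1F>0$, and
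$$\mathbb E[D_0\mid X_0=x]=-\partial_2F(x;\theta)/\partial_1F(x;\theta).$$
Moreover, $\Pr\{X_0=X_t\in J\}=0$ for $t\ge1$.

**A2.** $\sum_j\beta(j)<\infty$.

The identity in A1 is the usual IPA identity [6, 8], and it concerns only the marginal law. It holds if $X_0$ is differentiable and Lipschitz in $\theta$ with an integrable constant, as one sees by differentiating $\mathbb Ef(X_0)$ for smooth $f$.

Put $U_t=F(X_t)$, whose law on $F(J)$ is Lebesgue measure. Write $\mathbb E_u$ for expectation given $U_0=u$, and set
$$\psi(u)=\mathbb E_uD_0,\qquad \psi_f(u)=\mathbb E_uf(D_0).$$
Then $\psi$ is continuous on $F(J)$ and $q'_\alpha=\psi(\alpha)$.

Among $X_1,\dots,X_n$, select the observation of rank $r_n=\lceil\alpha n\rceil$, breaking ties by time. Let $\hat U_n$ and $I_n$ be its values of $U$ and $D$. Thus $I_n$ is the IPA estimator. Define
$$R_t=\sum_{j=1}^n\mathbf 1\{X_j\le X_t\},\qquad y_j(u)=\mathbf 1\{U_j\le u\}-u,\qquad S_n(u)=\sum_{j=1}^ny_j(u).$$
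An observation $X_t\in J$ is selected exactly when $R_t=r_n$, and
$$\mathbf 1\{R_t=r_n\}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{is(R_t-r_n)}\,ds.\tag{1}$$

Let $C_b(x)=\#\{0<t<b:X_t\le x\}$. Call $x$ *periodic* if there is a prime $d$ such that, for every $b\ge2$, $C_b(x)$ modulo $d$ is almost surely a function of $(\Phi_0,\Phi_b)$. Otherwise call $x$ *aperiodic*.

**A3.** $q_\alpha$ is aperiodic.

Given $(\Phi_0,\Phi_b)$, draw a conditionally independent copy of the path between them. Denote its outputs by $X'_t$ and its count by $C'_b(x)$, and put $W_b=C_b-C'_b$.

**Lemma 1.** *Suppose that A1 and A2 hold.*

*(i) A level $x$ is aperiodic if and only if, for some $b$, the possible values of $W_b(x)$ have greatest common divisor 1.*

*(ii) The periodic levels in $J$ form a relatively closed Lebesgue null set.*

*Proof.* (i) A prime $d$ divides $W_b(x)$ almost surely exactly when $C_b(x)$ modulo $d$ is a function of $(\Phi_0,\Phi_b)$. The set of such primes decreases with $b$, because $C_{b+1}-C_b$ is a function of $\Phi_b$ and the chain is Markov. Each of these sets is finite or contains all primes. Their intersection is therefore empty if and only if one of them is empty.

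(ii) Since $F$ has no atom in $J$, $W_b$ is almost surely constant near any fixed $x\in J$. By (i), the aperiodic levels form an open set.

Fix a prime $d$. Let $E_d$ be the relatively closed set of $x\in J$ at which $d$ divides every $W_b(x)$ almost surely. Choose a countable dense subset of $E_d$. All but countably many points of $E_d$ are limits of this subset from both sides. Hence, almost surely on $\{X_l\in E_d\}$, the jump of $W_{2l}$ at $X_l$ is divisible by $d$. There are no ties, so $X_l$ must equal one of the $X'_t$.

The copy is conditionally independent of $X_l$ given $(\Phi_0,\Phi_{2l})$. Thus the joint law of $X_l$ and the copy is within $3\beta(l)$ of the product law, under which a match in $J$ has probability zero. It follows that $\Pr\{X_0\in E_d\}\le3\beta(l)\to0$. □

The next lemma controls the high frequencies in (1). The conditioning device is familiar from Götze and Hipp [5] and Lahiri and Sun [10].

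**Lemma 2.** *Under A1–A3, there are a closed interval $J_0\subset F(J)$ centered at $\alpha$ and events $G_n$ with $\Pr(G_n^c)=O(1/n)$ such that the following holds for large $n$. If $1\le t\le n$ and $\xi$ is an integrable function of $\Phi_t$ and $(\Phi_j)_{j\le0}$ that vanishes unless $U_t\in J_0$, then*
$$|\mathbb E[\xi e^{isR_t};G_n]|\le e^{-cns^2}\mathbb E|\xi|,\qquad |s|\le\pi.\tag{2}$$
*Also, $|\mathbb E[e^{isS_n(\alpha)};G_n]|\le e^{-cns^2}$ for $|s|\le\pi$.*

*Proof.* Choose $b$ and possible values $w_1,\dots,w_e$ of $W_b(q_\alpha)$ with greatest common divisor 1. For small $J_0$ and $\epsilon>0$, there are sets $A_l$ of endpoint pairs, each of positive probability, on which
$$\Pr\{W_b(x)=w_l\text{ for all }x\in F^{-1}(J_0)\mid\Phi_0,\Phi_b\}\ge\epsilon.$$
On $A_l$, simultaneously for these $x$,
$$|\mathbb E[e^{isC_b(x)}\mid\Phi_0,\Phi_b]|^2=\mathbb E[\cos(sW_b(x))\mid\Phi_0,\Phi_b]\le1-\epsilon(1-\cos sw_l).$$
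Moreover, $\max_l(1-\cos sw_l)\ge cs^2$ on $[-\pi,\pi]$.

Consider the blocks $[jb,(j+1)b]\subset[0,n]$. Let $G_n$ be the event that, for each $l$, the number of blocks with endpoints in $A_l$ is at least half its mean. Chebyshev's inequality gives $\Pr(G_n^c)=O(1/n)$.

Condition on $(\Phi_j)_{j\le0}$, all block endpoints, the block containing $t$, and the incomplete last block. This fixes $\xi$, $X_t$ and $G_n$, and leaves the other blocks independent. Multiplying their bounds proves both assertions. □

**Theorem 1.** *Suppose that A1–A3 hold.*

*(i) Let $f$ be bounded and measurable, and let $H_n$ be functions of $(\Phi_j)_{j\le0}$ with $|H_n|\le1$. For any deterministic ranks $r_n=\alpha n+O(1)$,*
$$\mathbb E\big[H_n\{f(I_n)-\psi_f(\hat U_n)\}\big]\to0.\tag{3}$$

*(ii) If $\mathbb E_uD_0^2$ is bounded near $\alpha$ and $\{I_n\}$ is uniformly integrable, then $\mathbb EI_n\to q'_\alpha$.*

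*Proof.* (i) Take $|f|\le1$ and fix $K,K'\ge1$. Since $\operatorname{Var}S_n(u)\le Cn$, Chebyshev's inequality at $u=\alpha\pm K/\sqrt n$ gives
$$\Pr\{|\hat U_n-\alpha|>K/\sqrt n\}\le CK^{-2}$$
for large $n$. Put
$$\xi_t=H_n\{f(D_t)-\psi_f(U_t)\}\mathbf 1\{|U_t-\alpha|\le K/\sqrt n\}.$$
By (1), the expectation in (3) is within $CK^{-2}$ of
$$\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{t=1}^n\mathbb E[\xi_te^{is(R_t-r_n)}]\,ds.\tag{4}$$

Let $A_n$ count the $t\le n$ with $|U_t-\alpha|\le K/\sqrt n$. Then $\mathbb EA_n=2K\sqrt n$ and
$$\operatorname{Var}A_n\le2n\sum_{j\ge0}\min\{2K/\sqrt n,\beta(j)\}=o(n).$$
The Cauchy-Schwarz inequality gives $\mathbb E[A_n;G_n^c]\to0$. By (2), the range $|s|>K'/\sqrt n$ therefore contributes at most $CK\int_{K'}^\infty e^{-c\lambda^2}d\lambda+o(1)$ to (4).

A2 and monotonicity imply $j\beta(j)\to0$. We may thus choose $L=o(\sqrt n)$ with $\sqrt n\,\beta(L)\to0$. For $t>L$, delete the terms with $|j-t|<L$ from $R_t$, at a cost of at most $2L|s|\mathbb E|\xi_t|$. Next replace $(\Phi_j)_{|j-t|\ge L}$ by a copy independent of $\Phi_t$, at a cost of at most $C\beta(L)$. The resulting expectation is zero, because $f(D_t)-\psi_f(U_t)$ is centered given $U_t$. Hence the range $|s|\le K'/\sqrt n$ contributes at most
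$$CK'n^{-1/2}\{L+KK'L+n\beta(L)\}\to0.$$
Let $n$, $K'$ and $K$ tend to infinity in that order.

(ii) Let $f_M(x)=\max\{-M,\min\{x,M\}\}$. Near $\alpha$ we have $|\psi_{f_M}-\psi|\le C/M$. Thus (3) gives $\limsup_n|\mathbb Ef_M(I_n)-q'_\alpha|\le C/M$. Uniform integrability allows $M\to\infty$. □

The description of the exceptional levels as a closed null set cannot be improved.

**Theorem 2.** *Let $\mathcal E\subset(0,1)$ be a nonempty compact null set. There is a stationary, geometrically ϕ-mixing regenerative process, with cycle lengths at most 2 and $|D_t|\le1$, such that the following holds at $\theta=0$ for every $\alpha\in\mathcal E$. A1 is satisfied with $F$ infinitely differentiable near $(q_\alpha,0)$, the sample quantile is consistent, and $q'_\alpha=0$, but*
$$\mathbb EI_n=(-1)^{\lceil\alpha n\rceil+1}(1-\alpha)^2+o(1).$$

*Proof.* Fix $\lambda\in(\max\mathcal E,1)$ and put $E=\mathcal E/\lambda$. Take a smooth $w_0\ge0$ that is positive exactly on $(0,1)\setminus E$. Let $w=cw_0^2$, with $c$ small enough that $|w'|\le1/2$. Then $w(x)\le C\operatorname{dist}(x,E)^4$.

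Each cycle uses a fresh uniform variable $V$ on $(0,1)$. With probability $\lambda/(2-\lambda)$, it consists of the pair
$$V+\theta,\qquad V+w(V)-\theta.$$
Otherwise it consists of the single value $3+V$. The types "first", "second" and "single" form an irreducible aperiodic finite chain, so the stationary version is geometrically ϕ-mixing. There are no ties at $\theta=0$ because $E$ is null. For $x\in(0,1)$ and small $\theta$,
$$F(x;\theta)=\tfrac\lambda2\{x-\theta+(\mathrm{id}+w)^{-1}(x+\theta)\}.$$
This gives A1, and for $\alpha\in\mathcal E$ it gives $q_\alpha=\alpha/\lambda$ and $q'_\alpha=0$.

Put $z=n^{-9/20}$. With probability tending to one, the sample quantile lies within $z$ of $q_\alpha$. An interval $[V,V+w(V)]$ meeting this neighborhood has $|V-q_\alpha|\le2z$ and length $O(z^4)$. The probability that any two such intervals overlap is $O(n^2z^5)\to0$.

Thus, with probability tending to one, the selected point belongs to a complete pair, and every other complete pair lies entirely on one side of it. Let $B$ count the incomplete pairs, at times 1 and $n$, whose observed member is below $q_\alpha$. With probability tending to one, $I_n=(-1)^{r_n+1+B}$. The two indicators in $B$ each have mean $\alpha/2$ and are asymptotically independent. Hence $\mathbb E(-1)^B\to(1-\alpha)^2$. □

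**Remark 1.** This process satisfies the hypotheses of [9, Theorem 1] but not its conclusion. Averaging over batches does not remove the bias.

### 2.2. Non-stationary processes

Now start the chain at time 0 from another law. A1–A3 continue to refer to the stationary version.

**Theorem 3.** *Suppose that A1–A3 hold, that the law of $\Phi_t$ converges in total variation to the stationary law, and that $\Pr\{X_t=q_\alpha\}=0$ for all $t\ge1$. Then (3) holds with $H_n=1$, and Theorem 1(ii) remains valid.*

*Proof.* Fix $l$ and let $B=\#\{1\le t\le l:X_t<q_\alpha\}$. Order statistics of rank $\alpha n+O(1)$ converge in probability to $q_\alpha$, by the stationary case and convergence in total variation. So, with probability tending to one, the selected observation is the one of rank $r_n-B$ among $X_{l+1},\dots,X_n$.

Split the expectation according to the events $\{B=j\}$. The Markov property allows us to replace their indicators by $\Pr\{B=j\mid\Phi_l\}$. These weights sum to one. Replacing the law of $\Phi_l$ by the stationary law therefore costs at most $4\|f\|_\infty$ times their total variation distance. Theorem 1(i) then applies to each of the $l+1$ terms. Let $n\to\infty$ and then $l\to\infty$. The truncation argument is unchanged. □

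Unlike [9, Theorem 2], this result needs no convergence of the derivatives of the transient distribution functions.

### 2.3. Batched estimator

Split the run into $k$ consecutive batches of size $m$, with IPA estimators $I_{1,m},\dots,I_{k,m}$. Let $\bar I_{k,m}$ and $\hat\sigma^2_{k,m}$ be their sample mean and sample variance. For the central limit theorem we use two further assumptions.

**A2′.** $\mathbb E|D_0|^p<\infty$ and $\beta(j)=O(j^{-a})$ for some $p\ge3$ and $a>(3p+1)/(p-1)$.

**A4.** $\mathbb E_u|D_0|^3$ is bounded near $\alpha$, and $\operatorname{Var}(D_0\mid U_0=u)$ is continuous at $\alpha$, with value $\sigma^2>0$.

If $D_0$ has all moments, any $a>3$ suffices.

We use Rio's Fuk-Nagaev inequality [15, Theorem 6.2]. For a sum $S$ of $n$ consecutive centered variables bounded by 1, with strong mixing coefficients $O(j^{-a})$, $a>1$, it gives
$$\Pr\{|S|\ge4\lambda\}\le4\Big(1+\frac{\lambda^2}{Cnl}\Big)^{-l/2}+Cnl^a\lambda^{-a-1},\qquad\lambda>0,\ l\ge1.$$
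Put $h=n^{-1/2}\log n$. Taking $l=2a$, $l=4$ and $l=\log^2n$ in turn, we obtain under A2′
$$\Pr(G_n^c)+\Pr\{\hat U_n\notin J_0\}=O(n^{-a}),\tag{5}$$
$$\Pr\{\hat U_n\in J_0,\ |\hat U_n-\alpha|>K/\sqrt n\}\le CK^{-4},\qquad K\ge1,\tag{6}$$
$$\Pr\{|\hat U_n-\alpha|>h\}=\tilde O(n^{-(a-1)/2}).\tag{7}$$

**Theorem 4.** *Let the chain be stationary or started as in Theorem 3, and let $I_m$ refer to the stationary version. Let $k,m\to\infty$.*

*(i) Under the assumptions of Theorem 1(ii), $\bar I_{k,m}\to q'_\alpha$ in probability.*

*(ii) Under A1, A2′, A3 and A4, $\sup_m\mathbb E|I_m|^{9/4}<\infty$ and $\hat\sigma^2_{k,m}\to\sigma^2$ in probability. If also $k=O(m^3)$, then*
$$\sqrt k\,(\bar I_{k,m}-\mathbb EI_m)/\hat\sigma_{k,m}\xrightarrow{d}\mathcal N(0,1).\tag{8}$$

*Proof.* The first batch estimator is tight, by (3) with $f(x)=\mathbf 1\{|x|>M\}$. The joint law of the other batches approaches the stationary one in total variation. We may therefore assume stationarity.

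(i) The average of the $f_M(I_{j,m})$ has variance at most $CM^2/k$. Uniform integrability and Theorem 1 finish the proof.

(ii) By (1) and (2),
$$\mathbb E[|I_n|^3;\,G_n,\ \hat U_n\in J_0,\ |\hat U_n-\alpha|\le K/\sqrt n]\le CK.$$
By (6) and Hölder's inequality, the part of this event on which $\sqrt n|\hat U_n-\alpha|>K/2$ contributes at most $CK^{3/4}K^{-1}$ to $\mathbb E|I_n|^{9/4}$. This is summable over $K=2,4,8,\dots$. The events in (5) contribute $O(n^{3/4}n^{-a/4})$, since $\mathbb E|I_n|^3\le n\mathbb E|D_0|^3$. The moment bound follows.

Truncation in (3) now gives $\operatorname{Var}I_m\to\sigma^2$. Taking $H_n$ proportional to a truncated earlier batch estimator gives $\operatorname{Cov}(I_{1,m},I_{j,m})\to0$ for each $j\ge2$. The argument for (i), applied to squares, proves consistency of $\hat\sigma^2_{k,m}$.

Fix $l$ and form groups of $l$ batches separated by single batches. The joint law of the groups is within $k\beta(m)\to0$ of a product law, and the same holds for the separators. By Lyapunov's theorem, the centered sum over the groups, divided by $\sqrt k$, converges to $\mathcal N(0,\sigma^2l/(l+1))$. Under the product law, the corresponding sum over the separators has variance at most $C/l$. The at most $l$ leftover batches are negligible. Let $l\to\infty$. □

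## 3. Bias for mixing processes and regenerative processes

To center (8) at $q'_\alpha$ we need the bias. We compute it first for batches of fixed length and then for batches of complete cycles.

### 3.1. Quantile sensitivity for mixing processes

Assume stationarity, A1 and A2′. Fix $\nu\in(1,a/3)$ with $\epsilon:=1-1/p-1/\nu>0$. Let $P$ be the law of the chain and $Q=Q_z$ its law given $\Phi_0=z$. We write $QV$ for the integral of $V$ under $Q$.

Let $\mathcal I_j=\sigma(\Phi_t:|t|\le j)$ and $\mathcal O_l=\sigma(\Phi_t:|t|\ge l)$. For $l>j$, let $\delta_{j,l}$ be the total variation distance between $P(\cdot\mid\mathcal I_j)$ and $P$ on $\mathcal O_l$, and put $\delta_{j,j}=1$. Decoupling the left, middle and right pieces gives $\mathbb E\delta_{j,l}\le3\beta(l-j)$. Since $\delta_{j,l}\le1$,
$$\|\delta_{j,l}\|_\nu\le C(1+l-j)^{-a/\nu}.\tag{9}$$

The following lemma adapts the telescoping method of Tikhomirov [18] and the centered moments of Saulis and Statulevičius [16]. Its bound holds for all summands simultaneously, so the threshold in the summands may depend on $z$.

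**Lemma 3.** *There is a function $\Theta$ with $\Theta(\Phi_0)\in L^\nu$ such that the following holds for almost every $z$. For all real $s$ and all finite sums $S=\sum_jy_j$, where $y_j$ is a centered function of $\Phi_j$ with $|y_j|\le1$,*
$$\Big|Qe^{isS}-\Big\{1+isQS+\frac{(is)^2}2\big(Q(S^2)-\mathbb ES^2\big)\Big\}\mathbb Ee^{isS}\Big|\le|s|^3\Theta(z).$$

*Proof.* Put $B_0=y_0$ and $B_j=y_j+y_{-j}$ for $j\ge1$. Let $w_j=e^{isB_j}-1$, so that $|w_j|\le2|s|$, and let
$$V_j=\exp\Big(is\sum_{l\ge j}B_l\Big)=1+\sum_{l\ge j}w_lV_{l+1}.$$
For a complex measure $M$, write $M^\circ=M-M(1)P$. Then
$$M(V_j)=M(1)\mathbb EV_j+\sum_{l\ge j}(w_lM^\circ)(V_{l+1}).$$
Define $M_\emptyset=Q$ and $M_{j_1\dots j_e}=w_{j_e}M^\circ_{j_1\dots j_{e-1}}$ for $0\le j_1<\dots<j_e$ and $e\le3$. Three applications of the last identity give
$$QV_0=\mathbb EV_0+\sum M_{j_1}(1)\mathbb EV_{j_1+1}+\sum M_{j_1j_2}(1)\mathbb EV_{j_2+1}+\sum M_{j_1j_2j_3}(V_{j_3+1}).\tag{10}$$

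Set $j_0=0$ and choose $b$ to maximize the gap $j_b-j_{b-1}$, which is then at least $j_e/3$. Let $V$ be $\mathcal O_{j_e+1}$-measurable with $|V|\le1$. Repeated use of $M^\circ(V)=M(V-\mathbb EV)$ gives
$$M_{j_1\dots j_e}(V)=M_{j_1\dots j_{b-1}}(V'-\mathbb EV'),$$
where $V'$ is $\mathcal O_{j_b}$-measurable and bounded by $C\prod_{l\ge b}\|w_{j_l}\|_\infty$. Also $M_{j_1\dots j_{b-1}}=AQ+A'P$, where $A$ and $A'$ are $\mathcal I_{j_{b-1}}$-measurable and bounded by $C\prod_{l<b}\|w_{j_l}\|_\infty$. The laws $P$ and $Q$ have the same conditional kernel given $\mathcal I_{j_{b-1}}$. Hence
$$|M_{j_1\dots j_e}(V)|\le C\vartheta_{j_1\dots j_e}\prod_{l\le e}\|w_{j_l}\|_\infty,\qquad \vartheta_{j_1\dots j_e}=Q\delta_{j_{b-1},j_b}+\mathbb E\delta_{j_{b-1},j_b}.\tag{11}$$
The quantity $M_{j_1\dots j_e}(V)$ is multilinear in the $w_{j_l}$. The bound (11) remains valid when each $w_j$ is replaced by any bounded function of $(\Phi_j,\Phi_{-j})$.

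Take
$$\Theta=C\Big\{\sum(1+j_1)\vartheta_{j_1}+\sum(1+j_2)\vartheta_{j_1j_2}+\sum\vartheta_{j_1j_2j_3}\Big\}.$$
By (9), $\|\Theta\|_\nu\le C\sum_{j\ge1}j^{2-a/\nu}<\infty$. By (11), the last sum in (10) is $O(|s|^3\Theta)$.

Next, $|\mathbb Ew_j|\le2s^2$, so summability of $\beta$ gives
$$\mathbb EV_j-\mathbb EV_{j+1}=\mathbb Ew_j\,\mathbb EV_{j+1}+\sum_{l>j}\mathbb E[(w_j-\mathbb Ew_j)w_lV_{l+1}]=O(s^2).$$
Thus $|\mathbb EV_{j+1}-\mathbb EV_0|\le C(1+j)\min\{|s|,s^2\}$. We may therefore replace each $\mathbb EV_{j+1}$ in (10) by $\mathbb EV_0$, with total error $O(|s|^3\Theta)$.

Finally, expand $w_j$ in $s$, to second order in the first sum and to first order in the second. By (11),
$$QV_0=(1+c_1s+c_2s^2)\mathbb EV_0+O(|s|^3\Theta),$$
where $c_1$ and $c_2$ do not depend on $s$. Comparing Taylor coefficients at $s=0$ identifies them. □

Put $g=D_0-q'_\alpha$. For $u\in F(J)$ define, with sums over $\mathbb Z$,
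$$v(u)=\sum_j\mathbb E[y_0(u)y_j(u)],\qquad \kappa_0(u)=\psi(u)-q'_\alpha,\qquad \kappa_1(u)=\sum_j\mathbb E_u[g\,y_j(u)],$$
$$\kappa_2(u)=\sum_{j,l}\mathbb E_u\big[g\{y_j(u)y_l(u)-\mathbb E[y_j(u)y_l(u)]\}\big].$$
Set $\kappa_1=0$ outside $F(J)$. For $|j|\le|l|$ and every $u$,
$$|Qy_j|\le C\delta_{0,|j|},\qquad |Q(y_jy_l)-\mathbb E[y_jy_l]|\le C\min\{\delta_{0,|j|},\ Q\delta_{|j|,|l|}+\mathbb E\delta_{|j|,|l|}\}.\tag{12}$$
These bounds have $L^\nu$ norms $O((1+|j|)^{-a/\nu})$ and $O((1+|l|)^{-a/\nu})$. The series for $\kappa_1$ and $\kappa_2$ therefore converge in $L^1$.

**A5.** At $\alpha$, $\psi$ is twice differentiable and $v$ is differentiable. Moreover, $\alpha$ is a Lebesgue point of $\kappa_1$ and $\kappa_2$.

**Remark 2.** Termwise differentiation, justified in $L^1$ by (12), shows that $v$ is absolutely continuous, with $v'(u)=2\sum_j\mathbb E_uy_j(u)-1$. Each $\kappa_l$ is a linear combination of two integrable functions that do not depend on $\alpha$. So if $\psi$ is twice differentiable, as it is under the assumptions of [9, Theorem 5], then A3 and A5 hold for almost every $\alpha\in F(J)$.

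**Theorem 5.** *Suppose that A1, A2′, A3 and A5 hold. Let $\rho_n=\lceil\alpha n\rceil-\alpha n$, let $Z$ be standard normal, and evaluate $v,v',\psi',\psi''$ at $\alpha$. Then $v>0$ and*
$$\mathbb EI_n-q'_\alpha=\frac{\tfrac12v\psi''+(v'+\rho_n)\psi'}{n}-\frac{\mathbb E[Z\kappa_1(\alpha+Z\sqrt{v/n})]}{\sqrt{nv}}+o(1/n).\tag{13}$$
*In particular, the bias is $o(n^{-1/2})$. If $\kappa_1$ is differentiable at $\alpha$, then*
$$\mathbb EI_n-q'_\alpha=\frac{B_n}n+o(1/n),\qquad B_n=\tfrac12v\psi''+(v'+\rho_n)\psi'-\kappa_1'(\alpha).\tag{14}$$

*Proof.* We first localize. By (7) and Hölder's inequality, the event $|\hat U_n-\alpha|>h$ contributes
$$\tilde O\big(n^{1/p-(a-1)(1-1/p)/2}\big)=o(1/n)$$
to $\mathbb E[I_n-q'_\alpha]$. On its complement we use (1). By (2) and (5), the frequencies $|s|>h$ contribute
$$O\big(ne^{-c\log^2n}+n^{1-a(1-1/p)}\big)=o(1/n).$$

When $U_t=u$, we have $R_t-r_n=S_n(u)+n(u-\alpha)-\rho_n$. Apply Lemma 3 at time $t$ to $S_n(u)$. After summing over $t$ and integrating over $|s|\le h$, the remainder is at most
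$$Cnh^4\,\mathbb E[|g|\Theta;\,|U_0-\alpha|\le h]\le Cnh^{4+\epsilon}=o(1/n).$$

The resulting coefficients are $\kappa_0$ and the series $\kappa_1,\kappa_2$ restricted to indices in $[1-t,n-t]$. A term whose largest index has modulus $l$ is absent for at most $2l$ values of $t$. By (12) and Hölder's inequality, completing the series costs at most
$$Ch^{2+\epsilon}\sum_{l\ge1}l^{2-a/\nu}=o(1/n).$$
Writing $\chi(u,s)=\mathbb Ee^{isS_n(u)}$, we conclude that the bias is, up to $o(1/n)$,
$$\frac n{2\pi}\int_{|u-\alpha|\le h}\int_{|s|\le h}\Big\{\kappa_0+is\kappa_1+\frac{(is)^2}2\kappa_2\Big\}\chi(u,s)\,e^{is\{n(u-\alpha)-\rho_n\}}\,ds\,du.\tag{15}$$

Next we expand $\chi$. Apply Lemma 3 to each term of $\partial_s\chi=i\sum_t\mathbb E[y_te^{isS_n}]$. This gives
$$\partial_s\chi=\Lambda'\chi+O(n|s|^3),\qquad \Lambda(s)=\tfrac12(is)^2\mathbb ES_n^2+\tfrac16(is)^3\mathbb ES_n^3.$$
The real part of $\Lambda$ is nonincreasing in $|s|$, so $\chi=e^\Lambda+O(ns^4)$.

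Since $\sum j^2\beta(j)<\infty$, we have $\mathbb ES_n^2=nv(u)+O(1)$ and $\mathbb ES_n^3=nv_3(u)+O(1)$ uniformly in $u$. Here $v_3=\sum_{j,l}\mathbb E[y_0y_jy_l]$ is continuous, being a uniformly convergent series of continuous functions. Hence, for $|s|\le h$,
$$\chi(u,s)=e^{-nv(u)s^2/2}\{1+\tfrac16nv_3(u)(is)^3\}+\tilde O(1/n).\tag{16}$$
Comparing (16) at $s=n^{-1/2}$ with the last assertion of Lemma 2 shows that $v(\alpha)>0$.

Put $\eta=n^{-1/2}$, $u=\alpha+\eta x$ and $s=\eta\lambda$. By A5, $\kappa_0=O(\eta|x|)$ and $\int_{|u-\alpha|\le h}|\kappa_l|\,du=O(h)$ for $l=1,2$. The error in (16) therefore contributes $\tilde O(\eta^3)$ to (15).

Expand $e^{-is\rho_n}$, discard the other terms of order $\tilde O(\eta^3)$, and extend the $\lambda$ integral to $\mathbb R$. Let $\mathfrak n_v$ be the $\mathcal N(0,v)$ density. Fourier inversion turns (15), up to $o(1/n)$, into
$$\int_{|x|\le\log n}\Big\{\kappa_0\mathfrak n+\eta\kappa_1\mathfrak n'+\frac{\eta^2}2\kappa_2\mathfrak n''+\frac{\eta v_3}6\big(\kappa_0\mathfrak n^{(3)}+\eta\kappa_1\mathfrak n^{(4)}\big)-\eta\rho_n\big(\kappa_0\mathfrak n'+\eta\kappa_1\mathfrak n''\big)\Big\}dx.\tag{17}$$
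Here the coefficients are evaluated at $u$, and $\mathfrak n=\mathfrak n_{v(u)}(x)$ is differentiated with its variance held fixed.

Uniformly for $|x|\le\log n$,
$$\kappa_0=\eta x\psi'+\tfrac12\eta^2x^2\psi''+o(\eta^2x^2),\qquad \mathfrak n^{(l)}_{v(u)}=\mathfrak n_v^{(l)}+\tfrac12\eta xv'\mathfrak n_v^{(l+2)}+o(\eta)e^{-cx^2}.$$
In terms already of order $\eta^2$, the Lebesgue point property allows us to replace $\kappa_1,\kappa_2,v_3$ by their values at $\alpha$. We also use
$$\int x\mathfrak n_v'=-1,\qquad\int x^2\mathfrak n_v''=2,\qquad\int x^j\mathfrak n_v^{(l)}=0\quad(l>j).$$
Up to $o(\eta^2)$, the five terms of (17) are then, in order,
$$\eta^2(\tfrac12v\psi''+v'\psi'),\qquad \eta\int\kappa_1(\alpha+\eta x)\mathfrak n_v'(x)\,dx,\qquad0,\qquad0,\qquad\eta^2\rho_n\psi'.$$
This proves (13). The last two assertions follow by subtracting $\kappa_1(\alpha)$ from $\kappa_1$ inside the expectation. □

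Combining Theorems 4 and 5 gives the central limit theorem.

**Corollary 1.** *Suppose that A1, A2′ and A3–A5 hold, and let $k,m\to\infty$ with $k=O(m^3)$. Then*
$$\sqrt k\,(\bar I_{k,m}-q'_\alpha)/\hat\sigma_{k,m}\xrightarrow{d}\mathcal N(0,1)\tag{18}$$
*if and only if $\sqrt k(\mathbb EI_m-q'_\alpha)\to0$. This holds whenever $k=O(m)$. If $\kappa_1$ is differentiable at $\alpha$, it holds whenever $k=o(m^2)$, and this condition is necessary when $\liminf|B_m|>0$.*

**Remark 3.** Let $\kappa(u)=\sum_{j\ne0}\operatorname{Cov}(D_0,\mathbf 1\{U_j\le u\}\mid U_0=u)$. By Remark 2, $\kappa_1=\kappa+\kappa_0(1+v')/2$. For smooth models, therefore,
$$B_n=\tfrac12(v\psi')'(\alpha)+(\rho_n-\tfrac12)\psi'(\alpha)-\kappa'(\alpha).\tag{19}$$
The last term is the selection effect. It vanishes for i.i.d. pairs $(X_t,D_t)$.

**Remark 4.** The bias exponent is not determined by the convergence rate of the sample quantile. Let $Z_t,Z'_t$ be independent standard normals, let $0<b<1$, and put $w(x)=\operatorname{sgn}(x)\min\{|x|^b,1\}$. Define
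$$X_t=Z_t+\theta D_t,\qquad D_t=w(Z_t)Z_{t-1}+\sqrt{1-w(Z_t)^2}\,Z'_t.$$
The marginal law is $\mathcal N(0,1+\theta^2)$. Take $\theta=0$ and $\alpha=1/2$. The outputs are then i.i.d., so the sample quantile has bias and mean square error $O(1/n)$.

Here $\psi=0$, $\kappa_2$ is continuous, and $\kappa_1(F(x))=-w(x)\mathfrak n_1(x)$. By (13), $\mathbb EI_n\sim cn^{-(1+b)/2}$ with $c>0$. Thus the condition $k^{1/2}/m\to0$ supplied by [9, Corollary 5] is insufficient in this example.

### 3.2. Quantile sensitivity for regenerative processes

Suppose that $(X_t,D_t)$ consists of i.i.d. cycles, whose length $N$ has mean $\mu$. The symbols $F$, $D_0$ and $\mathbb E_u$, and assumptions A1 and A4, refer to the stationary version. Under $\mathbb E_u$, cycle quantities refer to the cycle containing time 0.

Let $Y(u)$ count the observations in a cycle with $U_t\le u$, so that $\mathbb EY(u)=\mu u$. Let $(Y',N')$ come from an independent cycle.

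**A3′.** The values that $Y(\alpha)-Y'(\alpha)$ takes with positive probability on $\{N=N'\}$ have greatest common divisor 1.

**Remark 5.** The jump argument in Lemma 1 shows that A3′ holds outside a relatively closed null subset of $F(J)$, since independent cycles share no value in $J$.

Batches of fixed length are covered by the preceding sections, with $\Phi_t$ the current cycle and the position in it. A3′ implies A3, by considering paths whose interior is exactly one cycle. If the support of $N$ has greatest common divisor 1 and $\mathbb EN^{a+1}<\infty$, $a\ge1$, then two independent stationary copies renew simultaneously at a time with finite $a$th moment [11, Chapter II]. Hence $\sum j^{a-1}\beta(j)<\infty$.

Let $T_m$ be the total length of $m$ cycles, and let $\tilde I_m$ be the derivative at rank $\lceil\alpha T_m\rceil$ in these cycles. This is the regenerative estimator of [9]. In this subsection put $n=m\mu$ and
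$$\bar Y(u)=Y(u)-\alpha N-\mu(u-\alpha),\qquad v(u)=\mathbb E[\bar Y(u)^2]/\mu,\qquad\kappa_1(u)=\mathbb E_u[g\bar Y(u)].$$

**A5′.** At $\alpha$, $\psi$ is twice differentiable and $v$ is differentiable. Moreover, $\alpha$ is a Lebesgue point of $\mathbb E_u[gY(u)^jN^l]$ for $1\le j+l\le2$.

**Theorem 6.** *Suppose that A1 and A3′ hold.*

*(i) If $\mathbb EN^2<\infty$, $\mathbb E_uD_0^2$ is bounded near $\alpha$, and $\{\tilde I_m\}$ is uniformly integrable, then $\mathbb E\tilde I_m\to q'_\alpha$.*

*(ii) Suppose that $\mathbb E|D_0|^p<\infty$ and $\mathbb EN^{a+1}<\infty$, with $p,a$ as in A2′, and that A5′ holds. Then the conclusions of Theorem 5 hold for $\tilde I_m$, with $\rho_n$ replaced by $\mathbb E\rho_{T_m}$.*

*(iii) Under the assumptions of (ii) and A4, Corollary 1 holds for $k$ batches of $m$ cycles, without the restriction $k=O(m^3)$.*

*Proof.* As in Lemma 2, A3′ gives $\mathbb E|\mathbb E[e^{isY(u)}\mid N]|\le e^{-cs^2}$ for $|s|\le\pi$ and $u$ near $\alpha$. Condition on all cycle lengths and on the cycle containing the candidate observation. This yields (2), with $R_t-\lceil\alpha T_m\rceil$ in the exponent and no exceptional event.

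(i) Follow the proof of Theorem 1 with $H_n=1$. Only the low frequencies need a new argument. For a point in the first cycle,
$$R_t-\lceil\alpha T_m\rceil=\sum_{j=2}^m\{Y_j(U_t)-\alpha N_j\}+O(N_1).$$
After the last term is deleted, the expectation summed over the first cycle is zero. By symmetry among the cycles, the total cost of the deletion is at most
$$CK'^2\,\mathbb E\big[N\{Y(\alpha+K/\sqrt n)-Y(\alpha-K/\sqrt n)\}\big].$$
This tends to zero by dominated convergence.

(ii) A sum $S$ of $m$ centered i.i.d. variables with a finite moment of order $a+1$ satisfies
$$\Pr\{|S|\ge\lambda\}\le Cm\lambda^{-a-1}+2e^{-c\lambda^2/m};$$
see [13, Corollary 1.8]. Hence (5)–(7) remain valid. As before, we may restrict to $|\hat U-\alpha|\le h$ and $|T_m-n|\le nh$ at a cost of $o(1/n)$, where $\hat U$ is the selected value of $U$.

Assume that $N$ is not constant, and let $d$ be its span. If $N$ is constant, the same proof applies with the second coordinate omitted. Put
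$$\mathbf V(u)=(\bar Y(u),N-\mu),\qquad\Sigma(u)=\operatorname{Cov}(\mathbf V(u))/\mu,\qquad\chi_1(u,\zeta)=\mathbb Ee^{i\zeta\cdot\mathbf V(u)},$$
where $\zeta=(s,\omega)$ ranges over $\mathcal T=\{|s|\le\pi,\ |\omega-\alpha s|\le\pi/d\}$.

If $|\chi_1(\alpha,\zeta)|=1$, then A3′ forces $s=0$, and the definition of $d$ then forces $\omega=0$. Thus $\Sigma(\alpha)$ is nonsingular. By continuity and compactness, $|\chi_1|\le e^{-c|\zeta|^2}$ on $\mathcal T$ for $u$ near $\alpha$.

For $t$ in the lattice of $T_m$, Fourier inversion shows that $\{T_m=t,\ |\hat U-\alpha|\le h\}$ contributes to the bias
$$\frac{nd}{4\pi^2}\int_{|u-\alpha|\le h}\int_{\mathcal T}\mathbb E_u[ge^{i\zeta\cdot\mathbf V}]\,\chi_1^{m-1}e^{is\{n(u-\alpha)-\rho_t\}-i\omega(t-n)}\,d\zeta\,du.$$
The region outside $|s|,|\omega|\le h$ is negligible. Inside it, Taylor's theorem supplies the analogues of Lemma 3 and (16):
$$e^{i\zeta\cdot\mathbf V}=\Big\{1+i\zeta\cdot\mathbf V+\tfrac12\big[(i\zeta\cdot\mathbf V)^2-\mathbb E(i\zeta\cdot\mathbf V)^2\big]\Big\}\chi_1+O(|\zeta|^3N^3),$$
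$$\chi_1^m=e^{-n\zeta^\top\Sigma(u)\zeta/2}\Big\{1+\frac m6\mathbb E(i\zeta\cdot\mathbf V)^3\Big\}+\tilde O(1/n).$$
Under the stationary law $N^3\in L^\nu$, so it plays the role of $\Theta$. The additional sum over $t$ and integral over $\omega$ multiply the earlier error bounds by $O(nh^2)=\tilde O(1)$. Those errors remain $o(1/n)$.

Put $\tau=-\eta(t-n)$. We obtain $d\eta\sum_t$ of the bivariate version of (17). Its terms are partial derivatives of the $\mathcal N(0,\Sigma(u))$ density $\mathfrak n(x,\tau)$, with coefficients depending on $u$ and, in the last group of terms, on $\rho_t$.

For the terms without $\rho_t$, sum over $t$ first, at fixed $u$. By Poisson summation and Gaussian tail bounds, the sum equals the integral over $\tau$, up to an error smaller than any power of $1/n$. Terms containing a $\tau$ derivative vanish. What remains is the first four terms of (17), which were evaluated above.

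The terms with $\rho_t$ are
$$-\eta\rho_t\{\kappa_0\,\partial_x\mathfrak n+\eta\,\mathbb E_u[g\mathbf V]\cdot\nabla\partial_x\mathfrak n\}.$$
For these, integrate over $x$ first. By A5′ and continuity of $\Sigma$, the result is
$$\eta^2\rho_t\{\psi'\,\mathfrak n_{\operatorname{Var}(N)/\mu}(\tau)+o(1)e^{-c\tau^2}\}.$$
The lattice local limit theorem and Scheffé's lemma give
$$\sum_t\big|d\eta\,\mathfrak n_{\operatorname{Var}(N)/\mu}(\tau)-\Pr\{T_m=t\}\big|\to0.$$
These terms therefore sum to $\psi'\mathbb E\rho_{T_m}/n+o(1/n)$.

(iii) The moment bound and the limiting variance follow as in Theorem 4. The batches are independent, so Lyapunov's theorem gives (8) for all $k\to\infty$. Now apply (ii). □

## 4. Examples

We verify the assumptions for the two models simulated in [9].

### 4.1. M/M/1 queue

Let $X_t$ be the waiting time in queue. Let the service times $S_t$ and interarrival times $A_t$ have means $\mu_S<\mu_A$, and let $\theta$ be either mean. Then
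$$F(x)=1-(\mu_S/\mu_A)e^{-(1/\mu_S-1/\mu_A)x},\qquad x\ge0.$$
Take $\alpha>1-\mu_S/\mu_A$. The stationary waiting time is convex in $\theta$ and integrable, so it is locally Lipschitz with an integrable constant. Positive waiting times have no ties, and A1 holds. A cycle of length 2 can have its positive waiting time on either side of $q_\alpha$, which gives A3′.

Within a cycle, $D_t$ is a constant multiple of the accumulated service or interarrival time. Both $N$ and $\Gamma=\sum_{t<N}(S_t/\mu_S+A_t/\mu_A)$ have exponential moments, so the moment conditions hold.

For smoothness, multiply all inputs by $c$ near 1. This multiplies $X_t$ and $D_t$ by $c$, and preserves $N$ and the within-cycle rank $Y(U_t)$. The likelihood ratio of a cycle is $L_c=c^{-2N}e^{(1-1/c)\Gamma}$. For $H_t=D_t^bY(U_t)^jN^l$ and a test function $f$ on $(0,\infty)$,
$$\mathbb E\sum_{t<N}H_tf(cX_t)=c^{-b}\,\mathbb E\Big[L_c\sum_{t<N}H_tf(X_t)\Big].$$
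Differentiating $r$ times at $c=1$ gives
$$\Big|\mathbb E\sum_{t<N}H_tX_t^rf^{(r)}(X_t)\Big|\le C_r\|f\|_\infty.$$
So the measure $\mathbb E\sum_{t<N}H_t\mathbf 1\{X_t\in dx\}$ has a smooth density on $(0,\infty)$, and every $\mathbb E_u[D_0^bY(u)^jN^l]$ is smooth. The same change of measure shows that $\mathbb E[Y(u)^jN^l]$ is smooth. Finally, $\sigma^2>0$, since neither $S_0$ nor $A_0$ is determined by $S_0-A_0$.

By Theorem 6, the regenerative estimator has the expansion (14) and satisfies (18) whenever $k=o(m^2)$.

### 4.2. Ornstein-Uhlenbeck process

Consider the stationary recursion
$$X_{t+1}-\mu=\varrho(X_t-\mu)+\sigma_0\sqrt\Delta\,Z_t,\qquad\varrho=1-\theta\Delta\in(-1,1),$$
with i.i.d. standard normal $Z_t$. Then $D_{t+1}=\varrho D_t-\Delta(X_t-\mu)$.

The chain $\Phi_t=(X_t,D_t)$ is Gaussian, with nonsingular covariance and geometrically decaying correlations. Comparing its Gaussian conditional and marginal laws gives
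$$\delta_{j,l}\le C(1+|\Phi_j|+|\Phi_{-j}|)e^{-c(l-j)}.$$
A1, A2′ and A4 follow. By (12), the series for $\kappa_2$ converges locally uniformly, so $\kappa_2$ is continuous.

Given $(\Phi_0,\Phi_3)$, the pair $(X_1,X_2)$ is nondegenerate on a line of the form $\varrho X_1+X_2=\text{constant}$. This line almost surely misses $(q_\alpha,q_\alpha)$. When $X_1$ crosses $q_\alpha$ along it, the count changes by one. Hence A3 holds for every $\alpha$.

Let $\varsigma^2=\operatorname{Var}X_0$, and let $\mathfrak N$ be the standard normal distribution function. Put $z_u=\mathfrak N^{-1}(u)$ and $c_j=\{(1-\varrho^j)/(1+\varrho^j)\}^{1/2}$. Gaussian conditioning gives
$$\psi(u)=z_u\,\partial_\theta\varsigma,\qquad v'(u)=1-2u+4\sum_{j\ge1}\{\mathfrak N(c_jz_u)-u\},$$
$$\kappa(u)=-\varsigma\sum_{j\ge1}\frac{\partial_\theta(\varrho^j)}{\sqrt{1-\varrho^{2j}}}\,\mathfrak n_1(c_jz_u).$$
These functions are smooth. For every $\alpha\in(0,1)$, the bias is therefore given by (14) and (19), and (18) holds whenever $k=o(m^2)$.

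## 5. Conclusion

Selection by rank has two effects on the IPA estimator under dependence. The first is arithmetic. It can destroy asymptotic unbiasedness, but under the remaining assumptions of Theorem 1 it is confined to a closed null set of levels. The second is a conditional covariance between the derivative and the neighboring threshold indicators. Its regularity determines whether the bias has order $1/n$ or is larger. For the smooth Markov and regenerative models considered here, batched confidence intervals are valid in the same range $k=o(m^2)$ as for independent data. We have not shown that the exponents in A2′ are the weakest possible.
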